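# One Exchange Suffices: A Short Proof and a Correction of the Near-Optimality Theorem for Extended Cutoff Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

DeWeese and Qu [2025] introduced the Extended Cutoff Policy Class for Locally Interdependent Multi-Agent MDPs. Their main theorem says that the loss of every policy in the class decays exponentially with the visibility. We give a proof consisting of two short lemmas and one exchange argument. For the generalized model, which contains the standard model, it gives the theorem at full strength, with a constant at least three times smaller. For the standard model, the theorem also asserts a constant independent of the number of agents. We show by an explicit example that this assertion is false. Our argument proves it with one additional term, and the example shows that this term has the right order. The stated constant does hold when the thinking radius exceeds the visibility by a logarithmic amount, or when the cutoff is applied to pairs of agents.

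## 1 Introduction

In cooperative navigation and formation control, agents move at bounded speed, affect one another only at short range, and see only their surroundings. The Locally Interdependent Multi-Agent MDP of DeWeese and Qu [2024] models these features. For this model, DeWeese and Qu [2025] proposed the Extended Cutoff Policy Class. At each step, every group of communicating agents forms a belief about the agents it cannot see. It then consults the solution of a simplified planning problem, the Cutoff Multi-Agent MDP, and plays its own part of the first action. Their Theorem 1 states that such a policy is exponentially close to optimal, however inaccurate the beliefs are.

The original argument follows the value of the planner's policy along the executed trajectory. To do so it introduces Consistent Performance Policies, defined by four inequalities, and an intermediate theorem about them. It then needs thirteen further statements, arranged in two parallel developments. This raises a question.

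*Does near-optimality follow directly from the fact that each group plays part of a maximizing action?*

It does, and the direct argument also shows where the number of agents must enter.

### 1.1 Contributions

*(1) Why do wrong beliefs do so little harm?* Up to a discounted tail, the planner's Q-function is the sum of a term for the group and a term for the agents it imagines. If we exchange the group's action for another and keep the imagined action fixed, the second term cancels. The remaining terms, summed over groups, approximate the true optimal Q-function. The executed action is therefore nearly greedy. This proves Theorem 1 below for both models. We neither use nor reprove the intermediate theorem on Consistent Performance Policies.

*(2) Which constants are correct?* The constant stated for the generalized model holds and can be lowered. The constant stated for the standard model fails when there are many agents (Theorem 3). We prove a corrected bound, give conditions under which the stated constant holds (Corollary 2), and describe a change to the cutoff rule under which it always holds (Proposition 4).

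### 1.2 Related Work

Our geometric input is the Dependence Time Lemma of DeWeese and Qu [2024], which we reprove. They also observed that short-horizon planning splits across visibility groups. The passage from nearly greedy actions to a small loss is classical; see Singh and Yee [1994] and the performance difference identity of Kakade and Langford [2002]. Local approximations to Q-functions are central to scalable reinforcement learning on fixed networks [Qu, Wierman and Li, 2022].

DeWeese and Qu [2025] charge the cost of a split to the reward pairs that cross it, counting each pair at most twice, and we borrow this accounting. Wang, Cao and Tang [2026] use a similar reward-deletion argument for teams that stay fixed during execution. DeWeese, Li and Qu [2026] bound the loss of group decentralized rolling-horizon path finding, with estimates of unseen agents switched off. Neither of these later guarantees covers arbitrary beliefs. As far as we know, the original argument is the only earlier one for the full class, and the counterexample is new.

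## 2 Background

The definitions in this section and in Section 3.1 are those of DeWeese and Qu [2025]. As there, transition laws are written as mass functions, rewards are bounded, and optimal finite-horizon policies are assumed to exist.

### 2.1 Locally Interdependent Multi-Agent MDP

**State and Action:** Each agent $i\in\mathcal N=\{1,\dots,n\}$ has its own action set. Its state $s_i$ consists of a position in a metric space $(\mathcal X,d)$ and an internal state. Fix a discount factor $\gamma\in(0,1)$ and radii
$$0\le\mathcal R<\mathcal V_{exec}\le\mathcal V_{comp}=\mathcal V_{exec}+\xi .$$
Given a state $s_p$ of a set $p\subseteq\mathcal N$, join two agents of $p$ when their distance is at most $\mathcal R$, and let $D(s_p)$ be the partition into connected components. The radii $\mathcal V_{exec}$ and $\mathcal V_{comp}$ define $Z_{exec}(s_p)$ and $Z_{comp}(s_p)$ in the same way.

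**Transition and Reward:** In the *generalized* model $\mathcal M$, the blocks $g\in D(s)$ move independently according to kernels $P_g(\cdot\mid s_g,a_g)$. No agent moves farther than distance $1$ in a step. The reward is
$$r(s,a)=\sum_{g\in D(s)}\ \sum_{i,j\in g}\overline r_{i,j}(s_i,a_i,s_j,a_j),$$
where the terms with $i=j$ are single-agent rewards.

The *standard* model is the special case in which each agent moves independently according to its own kernel $P_i(\cdot\mid s_i,a_i)$, and $\overline r_{i,j}=0$ whenever $d(s_i,s_j)>\mathcal R$. In that case $r=\sum_{i,j\in\mathcal N}\overline r_{i,j}$.

**Objective:** The expected discounted reward of a policy $\pi$ from $s$ is $V^\pi(s)$. The fully observable optimal values are $V^*$ and $Q^*$.

**Additional Notation:** Let $\mathcal M_p$ be the model containing only the agents of $p$. Put
$$w_{ij}=\sup|\overline r_{i,j}|,\qquad \tilde r_p=\sum_{i,j\in p}w_{ij},\qquad \tilde r=\tilde r_{\mathcal N},\qquad w(z)=\sum_{i\in z,\ j\notin z}(w_{ij}+w_{ji}).$$
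For an integer $\eta\ge0$, put
$$c=\Big\lfloor\frac{\mathcal V_{exec}-\mathcal R}{2}\Big\rfloor,\qquad c'=\Big\lfloor\frac{\mathcal V_{comp}-\mathcal R}{2}\Big\rfloor,\qquad H=c+\eta,$$
$$\epsilon=\sum_{t>c}\gamma^t=\frac{\gamma^{c+1}}{1-\gamma},\qquad \epsilon'=\sum_{t=c'+2}^{H}\gamma^t\le\gamma^{c'-c+1}\epsilon .$$
An empty sum is zero.

### 2.2 Cutoff Multi-Agent MDP

A step of $\mathcal M_p$ is *cut along* a partition $\mathcal P$ of $p$ if each block $g\in\mathcal P$ independently takes a step of $\mathcal M_g$ and the rewards are added. The Cutoff MDP on $p$ has states $(s_p,\mathcal P)$, and its step at time $t$ is cut along $\mathcal P(t)$. The partition is then refined.

DeWeese and Qu [2025, Section 2.3] describe this refinement in two ways.

- **Intersection rule** (their Definition 2): $\mathcal P(t+1)$ is the common refinement of $\mathcal P(t)$ and $Z_{comp}(s_p(t+1))$.
- **Block rule** (their Bellman equations): each block $g$ is replaced by the blocks of $Z_{comp}(s_g(t+1))$.

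The rules can differ, and our results hold for both. The upper bounds use only the following shared property.

> $(*)$ If two agents share a block at time $t-1$ but not at time $t$, their distance at time $t$ exceeds $\mathcal V_{comp}$.

A cutoff policy is *proper* if each block acts independently, using only its own state. We write $\widehat Q_p(s_p,a_p)$ for the optimal expected discounted reward over times $0,\dots,H$ in the Cutoff MDP on $p$, starting from $(s_p,\{p\})$ with first action $a_p$.

## 3 Main Results

### 3.1 Extended Cutoff Policy Class

**Extraction Method:** When the true state is $s$, each group $z\in Z_{exec}(s)$ forms a *belief* $(b,\{p\})$. This is one block $p$, with its state $b$, of some cutoff state $(\bar b,\mathcal P)$ on $\mathcal N$ in which $\mathcal P$ refines $Z_{comp}(\bar b)$. The belief may be random and may depend on the group's observation history. It is *valid* if
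$$z\in Z_{exec}(b)\qquad\text{and}\qquad b_z=s_z .$$

**Extracted Policy:** The group samples the first action $(a_z,u)$ of an optimal horizon-$H$ cutoff policy at its belief, where $u$ is the action of $p\setminus z$. It then plays $a_z$. Almost surely, $(a_z,u)$ maximizes $\widehat Q_p(b,\cdot)$. The Extended Cutoff Policy Class consists of the policies $\pi_{exec}$ obtained in this way from valid beliefs.

**Overlap:** Let $k$ be any number such that, at each time, every agent appears in the beliefs of at most $k$ groups. The choice $k=n$ is always allowed. For Trivial Extraction, where $p=z$, we can take $k=1$.

### 3.2 Results

Theorem 1 of DeWeese and Qu [2025] asserts that
$$V^*(s)-V^{\pi_{exec}}(s)\le\beta\,\frac{\gamma^{c-1}}{1-\gamma}\,\tilde r, \tag{1}$$
where $\beta$ is, in the generalized and standard models respectively,
$$\beta_{gen}=2\gamma^{c'-c+1}+2\gamma^2+\gamma^{\eta+1}+\frac{2\gamma(1+\gamma)+4n(1+\gamma^2)}{1-\gamma},$$
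$$\beta_{std}=\gamma^{c'-c+1}+\gamma^2+\gamma^{\eta+1}+\frac{4+\gamma+5\gamma^2}{1-\gamma}.$$
Their displayed statement omits $\tilde r$. We restore it because it appears in their proof and is required by rescaling the rewards.

#### 3.2.1 Upper Bounds

**Theorem 1.** *Let $\pi_{exec}$ belong to the Extended Cutoff Policy Class, and let $s$ be any state.*

*(a) In the generalized model, and hence also in the standard model,*
$$V^*(s)-V^{\pi_{exec}}(s)\le(2+2k)\,\epsilon\,\frac{\tilde r}{1-\gamma}.$$

*(b) In the standard model,*
$$V^*(s)-V^{\pi_{exec}}(s)\le(6\epsilon+2k\epsilon')\,\frac{\tilde r}{1-\gamma}.$$

The complete proof is in Appendix A.

**Corollary 2.** *Inequality (1) always holds with $\beta=\beta_{gen}/3$. In the standard model it holds with $\beta=\beta_{std}$ if $k\le4$ or $k\epsilon'\le2\epsilon$. This covers Trivial Extraction. It also covers every valid extraction method when $H\le c'+1$ or $n\gamma^{c'-c+1}\le2$.*

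*Proof.* Since $1\ge\gamma\ge\gamma^2$, we have $\beta_{gen}\gamma^{c-1}\ge(4+8n)\epsilon\ge3(2+2n)\epsilon$ and $\beta_{std}\gamma^{c-1}\ge10\epsilon$. Now apply Theorem 1. ∎

#### 3.2.2 Dependence on the Number of Agents

The term $k\epsilon'$ in Theorem 1(b) cannot be dropped.

**Theorem 3.** *Let $\gamma\in(0,1)$, and take integers $n\ge3$, $1\le c\le c'$ and $H\ge c'+2$. There is a deterministic standard instance with these parameters and a proper cutoff policy that is optimal from every state under both refinement rules, such that for some valid extraction method and some state $s$,*
$$V^*(s)-V^{\pi_{exec}}(s)\ge\frac{(n-2)\epsilon'}{1+(n-2)\epsilon'}\cdot\frac{\tilde r}{1-\gamma}.$$

The instance is given in Appendix B. For a numerical case, take $\gamma=\frac12$, $c=c'=6$, $\eta=2$ and $n=258$. Then $\epsilon'=2^{-8}$, the instance has $\tilde r=2$, and the loss is at least $2$. On the other hand $\beta_{std}=99/8$, so the right side of (1) is $99/64<2$. **Thus (1) with $\beta_{std}$ is false in general.**

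The lower bound is at least $\frac12\min\{1,(n-2)\epsilon'\}\,\tilde r/(1-\gamma)$, and no policy can lose more than $2\tilde r/(1-\gamma)$. So for $k=n$, the additional term in Theorem 1(b) has the right order whenever it is informative.

The failure arises because a third agent can keep two others in the same block by standing between them. The following planner for the standard model removes this effect. The *pairwise cutoff* on $p$ runs $\mathcal M_p$ to horizon $H$, and discards $\overline r_{i,j}$ from the first time $t\ge1$ at which $d(s_i(t),s_j(t))>\mathcal V_{comp}$ onward.

**Proposition 4.** *In the standard model with the pairwise cutoff as planner, every valid extraction method has loss at most $6\epsilon\tilde r/(1-\gamma)$. In particular, (1) holds with $\beta_{std}$ for all $n$, $\xi$ and $\eta$.*

The proof is in Appendix C.

## 4 Conclusion

Extended Cutoff policies are near optimal because both the planner's Q-function and the true one are nearly additive across groups that cannot see each other. One exchange of actions then removes the beliefs from the analysis. This proves the generalized bound of DeWeese and Qu [2025] with a smaller constant. In the standard model it gives a corrected bound, whose dependence on the number of agents is unavoidable but decays exponentially with the thinking radius $\mathcal V_{comp}$.

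## Appendix A: Proofs

### A.1 Main Proof

Let $Q^h_g$ be the optimal Q-function of $\mathcal M_g$ for the discounted reward over times $0,\dots,h$, with $Q^h_\varnothing=0$. The two parts of Theorem 1 differ only in the choice of local functions $q_g$ and errors $e(z,p)$:
$$\text{(a)}\quad q_g=Q^c_g,\quad e(z,p)=\epsilon\,\tilde r_p;\qquad\qquad\text{(b)}\quad q_g=Q^H_g,\quad e(z,p)=\epsilon'\,\tilde r_p+\epsilon\,w(z).$$
We use the following lemma, proved in Section A.2.

**Lemma 5 (Approximate Additivity).** *For every state $s$ and action $a$,*
$$\Big|Q^*(s,a)-\sum_{z\in Z_{exec}(s)}q_z(s_z,a_z)\Big|\le\epsilon\tilde r. \tag{2}$$
*If $(b,\{p\})$ is a valid belief of $z\in Z_{exec}(s)$ and $u$ is any action of $p\setminus z$, then*
$$\Big|\widehat Q_p(b,(a_z,u))-q_z(s_z,a_z)-q_{p\setminus z}(b_{p\setminus z},u)\Big|\le e(z,p). \tag{3}$$

*Proof of Theorem 1.* Fix a time step. Let $s$ be the state, $a$ the executed action, and $a'$ any other joint action.

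**Step 1: Exchange.** Group $z$ has a belief $(b,\{p_z\})$ and an action $u$ such that $(a_z,u)$ maximizes $\widehat Q_{p_z}(b,\cdot)$. In particular,
$$\widehat Q_{p_z}(b,(a'_z,u))\le\widehat Q_{p_z}(b,(a_z,u)).$$
Apply (3) to both sides. The term for $p_z\setminus z$ is the same on each side and cancels, leaving
$$q_z(s_z,a'_z)-q_z(s_z,a_z)\le2e(z,p_z).$$

**Step 2: Sum over groups.** Add these inequalities, apply (2) to $a$ and to $a'$, and take the supremum over $a'$:
$$V^*(s)-Q^*(s,a)\le2\epsilon\tilde r+2\sum_ze(z,p_z).$$
Each weight $w_{ij}$ occurs at most $k$ times in $\sum_z\tilde r_{p_z}$ and at most twice in $\sum_zw(z)$. The right side is therefore at most $\Delta$, where $\Delta=(2+2k)\epsilon\tilde r$ in case (a) and $\Delta=(6\epsilon+2k\epsilon')\tilde r$ in case (b).

**Step 3: Sum over time.** Along the executed trajectory, the Bellman equation gives
$$\mathbb E\,Q^*(s(t),a(t))=\mathbb E\big[r(s(t),a(t))+\gamma V^*(s(t+1))\big],$$
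even though the policy depends on history. Since $V^*$ is bounded, telescoping yields
$$V^*(s(0))-V^{\pi_{exec}}(s(0))=\mathbb E\sum_{t\ge0}\gamma^t\big[V^*(s(t))-Q^*(s(t),a(t))\big]\le\frac{\Delta}{1-\gamma}.\qquad∎$$

### A.2 Lemmas

**Lemma 6 (Dependence Time, after DeWeese and Qu [2024]).**

*(i) Let $\mathcal P$ be a partition of $p$ such that agents in different blocks start more than $\mathcal V_{exec}$ apart. Cutting $\mathcal M_p$ along $\mathcal P$ changes no reward or transition at times $t\le c$.*

*(ii) In the Cutoff MDP started from $(b,\{p\})$, the cuts change no reward or transition at times $t\le c'+1$.*

*Proof.* The distance between two agents decreases by at most $2$ per step. In (i), agents in different blocks are therefore more than $\mathcal V_{exec}-2c\ge\mathcal R$ apart at time $t$. In (ii), by $(*)$, such agents were more than $\mathcal V_{comp}$ apart at some time in $\{1,\dots,t\}$. So they are more than $\mathcal V_{comp}-2c'\ge\mathcal R$ apart at time $t$. In both cases each block of $D(s_p(t))$ lies inside a block of the cut, and the cut has no effect. ∎

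*Proof of Lemma 5.* If $\mathcal M_p$ is cut along a fixed partition $\mathcal P$ at all times, its optimal horizon-$h$ Q-function is $\sum_{g\in\mathcal P}Q^h_g$. This follows by backward induction, since rewards add, each block has its own transition law, and the supremum over actions separates. So the two inequalities compare the optimal values of the following systems.

- Inequality (2) compares $\mathcal M$ with $\mathcal M$ cut along $Z_{exec}(s)$.
- Inequality (3) compares the Cutoff MDP on $p$ with $\mathcal M_p$ cut along $\{z,p\setminus z\}$, both started at $b$. Here we use $b_z=s_z$.

In each comparison the second system is stopped after time $c$ in case (a), and after time $H$ in case (b). Lemma 6(i) applies to both fixed cuts; for the second, this is because $z\in Z_{exec}(b)$.

The cutoff partition is a function of the state history. Hence in each comparison both values are suprema over the same history-dependent policies with the prescribed first action. As $|\sup f-\sup g|\le\sup|f-g|$, it suffices to compare expected returns under one fixed policy.

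**Case (a).** By Lemma 6, the two systems agree through time $c$. The later rewards of the first system total at most $\epsilon\tilde r$ in absolute value for (2), and at most $\epsilon\tilde r_p$ for (3).

**Case (b).** Agents move independently, so cuts do not change the law of the trajectory. Cutting and stopping only delete terms $\gamma^t\overline r_{i,j}$ from the return, and each such term has absolute value at most $\gamma^tw_{ij}$.

For (2), every nonzero deleted term has $t>c$, by Lemma 6(i) and $H\ge c$. These terms total at most $\epsilon\tilde r$.

For (3), both returns arise by deleting terms from the horizon-$H$ return of $\mathcal M_p$. By Lemma 6(ii), the nonzero terms deleted by the Cutoff MDP have $c'+2\le t\le H$, so they total at most $\epsilon'\tilde r_p$. By Lemma 6(i), those deleted by the fixed cut have $t>c$ and exactly one of $i,j$ in $z$, so they total at most $\epsilon\,w(z)$. ∎

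**Remark.** Under the intersection rule, one could instead read the group's action from an optimal policy at the full cutoff state $(\bar b,\mathcal P)$ of which the belief is one block. Theorem 1 then holds with $k=n$. Indeed, the proof of Lemma 6(ii) shows that this planner agrees with $\mathcal M$ cut along $\mathcal P$ through time $c'+1$. So (3) holds with $\tilde r$ in place of $\tilde r_p$ and with one more term $q_g$ for each other block $g\in\mathcal P$. These terms also cancel in Step 1.

## Appendix B: The Relay Problem

This appendix proves Theorem 3.

**Environment:** Let $\mathcal X=\mathbb Z^2$ with the Chebyshev distance. Set $\mathcal R=0$, $\mathcal V_{exec}=2c$ and $\mathcal V_{comp}=L:=2c'+1$.

- Agents $1$ and $2$ are *walkers*. A walker has a single action, and its internal state is a fixed target column. It moves one unit horizontally toward that column at each step, and stays still once there. The reward $\overline r_{1,2}$ is $1$ when the walkers occupy the same point and $0$ otherwise.
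- Agents $3,\dots,n$ are *workers*. The action WORK earns $\overline r_{i,i}=\epsilon'$ and moves the worker by $(0,-1)$. The action WAIT earns nothing and leaves it in place.

All other rewards vanish. This is a standard instance with $\tilde r=1+(n-2)\epsilon'$.

**Extraction Method:** A worker $i$ that is alone in its group, at position $x$, adopts the following belief $(b,\{\mathcal N\})$.

- Walker $1$ is at $x+(-c'-2,\,L)$ and walker $2$ is at $x+(c'+2,\,L)$. Both target the column of $x$.
- All other workers are at $x+(-L-c'-2,\,L)$.

Since $c'+2\le L$, both walkers are at distance exactly $L$ from $i$. The other workers are at distance $L$ from walker $1$. Hence $Z_{comp}(b)=\{\mathcal N\}$. Every other agent is at distance at least $L>\mathcal V_{exec}$ from $i$, so the belief is valid. All remaining groups use Trivial Extraction.

*Proof of Theorem 3.* Each step below holds under both refinement rules.

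**Step 1: Always working is optimal from every cutoff state.** We use backward induction. Call the current time $0$, with at most $H$ steps to follow, and suppose that all workers work from time $1$ on. If any worker waits at time $0$, the workers lose at least $\epsilon'$.

The walkers' paths do not depend on any action. If the walkers do not share a block now, they earn nothing. Otherwise, suppose they coincide at a time $t\le c'+1$. Then they are within $2c'<L$ of each other at times $1,\dots,t$. By $(*)$ they are paid at time $t$ whatever the workers do. So waiting affects only their rewards at times $c'+2,\dots,H$, and gains at most $\epsilon'$.

**Step 2: At the belief of worker $i$, it is also optimal for $i$ to wait.** Let everyone work, except possibly $i$ at time $0$. The walkers are $2c'+2>L$ apart at time $1$. They are within $2c'<L$ of each other from time $2$ on, and they coincide from time $c'+2$ on.

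If $i$ works, then at time $1$ it is at distance $L+1$ from both walkers. Walker $2$ is then more than $L$ from every other agent and is cut off. The walkers earn nothing.

If $i$ waits, then at time $1$ it is at distance $L$ from both walkers and keeps them in one block. By $(*)$ they stay in one block afterward, and they earn $\sum_{t=c'+2}^H\gamma^t=\epsilon'$. This exactly repays the cost of waiting.

Now define a cutoff policy under which workers always work, with one exception: at time $0$, in a state $(b,\{\mathcal N\})$ of the form above, worker $i$ waits. The state determines $i$, which is the only worker outside the walkers' row. This policy is proper, and by Steps 1 and 2 it is optimal from every state.

**Step 3: The extracted policy earns nothing.** Let $s$ place agent $j$ at $(jL,0)$, with each walker already in its target column. All groups are singletons. Every worker adopts the belief above and waits, so the state never changes and $V^{\pi_{exec}}(s)=0$. Always working gives
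$$V^*(s)\ge\frac{(n-2)\epsilon'}{1-\gamma}=\frac{(n-2)\epsilon'}{1+(n-2)\epsilon'}\cdot\frac{\tilde r}{1-\gamma}.\qquad∎$$

**Ties:** The tie in Step 2 serves only to make one proper policy optimal under both rules. If WORK earns $\delta\in(0,\epsilon')$ instead, every optimal action at the belief has $i$ wait. The same lower bound then holds with $\delta$ in place of $\epsilon'$.

**Relation to the Original Argument:** The proof for the standard model in DeWeese and Qu [2025, Appendix E.1.2] uses two claims. Their Proposition 5 says that the value of a block does not depend on the states of agents outside it. Their Lemma 6 bounds the effect of a split by the weights of the pairs that cross it.

Under the intersection rule the first claim fails, because an outside worker can keep the walkers connected. Under the block rule the second fails. With $\delta<\epsilon'$, splitting off worker $i$ at $b$ lowers the optimal value by $\epsilon'-\delta$, although $w(\{i\})=0$.

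## Appendix C: Pairwise Cutoff

*Proof of Proposition 4.* Let $\widehat Q_g$ now denote the optimal Q-function of the pairwise cutoff on $g$, and take $q_g=\widehat Q_g$. We repeat case (b) of Lemma 5.

A pair that is more than $\mathcal V_{comp}$ apart at some time $t\ge1$ earns nothing from then through time $c'+1$. So every nonzero term deleted in passing from $Q^*$ to $\sum_zq_z$ still occurs after time $c$, and (2) holds.

Whether the pairwise cutoff deletes a term $\gamma^t\overline r_{i,j}$ depends only on the paths of $i$ and $j$. Hence the returns defining $\widehat Q_p$ and $q_z+q_{p\setminus z}$ differ only in terms with exactly one of $i,j$ in $z$. These terms vanish for $t\le c$, so (3) holds with $e(z,p)=\epsilon\,w(z)$.

The three steps of Section A.1 now apply with $\Delta=2\epsilon\tilde r+4\epsilon\tilde r=6\epsilon\tilde r$. Finally, $6\epsilon\le\beta_{std}\gamma^{c-1}$, which gives (1). ∎
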